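# Graphs Cannot Simulate Hypernode Graphs: A Proof by Absolute Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this note is to simplify the proof that hypernode graphs are strictly more expressive than graphs. This theorem of Ricatte, Gilleron and Tommasi says that no graph, whatever auxiliary nodes it uses, defines the same smooth functions as one hyperedge between two pairs of nodes. We prove it by taking the absolute value of a single function. Neither connected components nor the spectral theory of graphs is needed. The same argument applies to infinite graphs and to normalized Laplacians, and it rules out approximation by graphs. We also include the correspondence with signed graphs. Finally, we give a short derivation of the formula for the resistance distance.

**Keywords:** Hypernode Graphs, Graph Laplacians, Graph Kernels, Signed Graphs, Markov Property.

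## 1. Introduction

An edge of a graph relates two individuals, whereas many networks record relations between groups, such as matches between teams. Hypernode graphs were introduced for such data in Ricatte et al. (2014). A model of this kind may turn out to be a graph in disguise. Indeed, Agarwal et al. (2006) reduced several hypergraph Laplacians to graph Laplacians, in some cases by adding auxiliary nodes. The main theorem of Ricatte, Gilleron and Tommasi (n.d.), hereafter RGT, is that no such reduction exists for hypernode graphs (their Section 4.2 and Proposition 10).

The proof in RGT is the only earlier proof of this statement that we know. It quotes from Von Luxburg (2007) the description of the null space of a graph Laplacian by connected components. It then extends two test functions to the graph, and deduces that the four original nodes lie in pairwise distinct components. A third function, the indicator of a component, yields the contradiction.

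In this note, we replace all these steps by one observation: if a function is smooth on a graph, then so is its absolute value. The equation $f(1)+f(2)=f(3)+f(4)$ of a hyperedge holds for $(1,-1,0,0)$ and fails for $(1,1,0,0)$, so no graph defines it. Auxiliary nodes need no separate treatment, because the absolute value is taken node by node.

The principles behind this argument are classical. That the absolute value does not increase the energy of a graph is an instance of the Markov property of Beurling and Deny (1958); see Keller et al. (2026, Section 1.2). That an operation preserving the basic constraints also preserves whatever they express through hidden variables is the method of polymorphisms in constraint satisfaction (see Živný et al., 2008). The submodularity of graph gadgets for hypergraph cuts (Veldt et al., 2020) is a result of the same type. Closest to our setting, Mulas et al. (2021) distinguish the Laplacian of an oriented hypergraph from graph Laplacians by the failure of the maximum principle, and Mugnolo (2025) studies non-Markovian heat flows on directed hypergraphs. One could also eliminate the auxiliary nodes by Kron reduction (Dörfler and Bullo, 2013), at the price of proving that Schur complements of graph Laplacians are graph Laplacians. Our contribution is the direct proof, which invokes none of these results.

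Last, we treat the two other theorems announced by RGT. Their argument for the correspondence with signed graphs is already short, and we include it without claiming an improvement. For the resistance distance, we replace their Appendices C and D by one subtraction and the reading of one row of a linear system.

## 2. Hypernode Graphs and Smooth Functions

We use the definitions of RGT.

**Definition 1** *A* hypernode graph $\mathbf h=(V,H)$ *consists of a node set $V=\{1,\dots,n\}$ and a finite set $H$ of hyperedges. A hyperedge $h$ has two disjoint nonempty ends $s_h,t_h\subseteq V$. It carries weights $w_h(i)$, positive on $s_h\cup t_h$ and zero elsewhere, which obey the* Equilibrium Condition
$$\sum_{i\in s_h}\sqrt{w_h(i)}=\sum_{i\in t_h}\sqrt{w_h(i)}\ .$$

We identify real-valued node functions with vectors, and write $\mathbf e_i$ for the indicator of node $i$ and $\mathbf 1$ for the all-ones vector. Let $r_h$ be the vector equal to $\sqrt{w_h(i)}$ on $t_h$, to $-\sqrt{w_h(i)}$ on $s_h$, and to $0$ elsewhere. The Equilibrium Condition reads $r_h^T\mathbf 1=0$. The *Laplacian* of $\mathbf h$ and its quadratic form are
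$$\Delta=\sum_{h\in H}r_hr_h^T\ ,\qquad \Omega_{\mathbf h}(f)=f^T\Delta f=\sum_{h\in H}(r_h^Tf)^2\ . \tag{1}$$
The *kernel* of $\mathbf h$ is the Moore-Penrose pseudoinverse $\Delta^\dagger$. A function $f$ is *smooth* if $\Omega_{\mathbf h}(f)=0$. By (1), this is the same as $\Delta f=0$.

A *graph* $\mathbf g$ is the special case in which all ends are singletons. Each edge $\{i,j\}$ then has one weight $W_{i,j}>0$, and
$$\Omega_{\mathbf g}(F)=\sum_{\text{edges }\{i,j\}}W_{i,j}\,(F(i)-F(j))^2\ . \tag{2}$$
Thus $F$ is smooth on $\mathbf g$ exactly when $F(i)=F(j)$ for every edge $\{i,j\}$.

## 3. Comparing Hypernode Graphs with Graphs and Signed Graphs

In this section, we recall which matrices are hypernode graph Laplacians, prove the main theorem, and then turn to signed graphs. The proof of the main theorem depends only on Section 2.

### 3.1 Laplacians and Kernels Form the Same Class

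The following is Proposition 3 of RGT, with their argument.

**Proposition 2** *A real matrix $M$ is a hypernode graph Laplacian if and only if it is symmetric positive semidefinite and $M\mathbf 1=0$.*

**Proof** Necessity follows from (1) and $r_h^T\mathbf 1=0$. Conversely, write $M=\sum_k\lambda_ku_ku_k^T$, where the $u_k$ are orthonormal eigenvectors with eigenvalues $\lambda_k>0$. Each vector $r=\sqrt{\lambda_k}\,u_k$ is nonzero and orthogonal to $\mathbf 1$, so it has entries of both signs. It is therefore the vector $r_h$ of the hyperedge with ends $s_h=\{i: r(i)<0\}$ and $t_h=\{i: r(i)>0\}$ and weights $r(i)^2$. These hyperedges give the Laplacian $M$. ■

Pseudoinversion replaces each $\lambda_k$ by $1/\lambda_k$. Hence hypernode graph Laplacians and hypernode graph kernels form the same class, which contains all graph Laplacians and all graph kernels.

### 3.2 No Graph Defines the Smooth Functions of a Hyperedge Between Two Pairs

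Let $\mathbf h_0$ have four nodes and one hyperedge, with ends $\{1,2\}$ and $\{3,4\}$ and all weights equal to $1$. A function $f$ is smooth on $\mathbf h_0$ exactly when
$$f(1)+f(2)=f(3)+f(4)\ . \tag{$\mathcal C$}$$
The main theorem is the following.

**Proposition 3** *No finite graph $\mathbf g$ with $1,2,3,4$ among its nodes has both of these properties:*

1. *every smooth function on $\mathbf g$ satisfies $(\mathcal C)$;*
2. *every function on $\{1,2,3,4\}$ satisfying $(\mathcal C)$ has a smooth extension to $\mathbf g$.*

**Proof** Suppose that property 2 holds, and let $F$ be a smooth extension of $(1,-1,0,0)$. On every edge $\{i,j\}$ we have $F(i)=F(j)$, hence $|F(i)|=|F(j)|$. So $|F|$ is smooth. It extends $(1,1,0,0)$, which violates $(\mathcal C)$, and property 1 fails. ■

In particular, the Laplacian $\Delta_0$ of $\mathbf h_0$ is not a graph Laplacian. Since pseudoinversion is an involution, $\Delta_0^\dagger$ is not a graph kernel. Both inclusions at the end of Section 3.1 are therefore strict.

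Note that the proof never uses the finiteness of $\mathbf g$. It also applies when each edge imposes an equation $aF(i)=bF(j)$ with $a,b>0$, since such an equation passes from $F$ to $|F|$. This covers the normalized graph Laplacian, for which $a$ and $b$ are the inverse square roots of the degrees of $i$ and $j$.

### 3.3 Signed Graphs and Approximation by Graphs

A *signed graph* on $V$ is given by a symmetric real matrix $W$ with zero diagonal. Let $D$ be the diagonal matrix of its row sums. The *reduced signed graph* of a hypernode graph with Laplacian $\Delta$ is defined by $W_{i,j}=-\Delta_{i,j}$ for $i\ne j$. The correspondence of RGT is as follows.

**Proposition 4** *A hypernode graph with reduced signed graph $W$ has Laplacian $D-W$. A signed graph arises in this way if and only if $D-W$ is positive semidefinite.*

**Proof** The matrices $\Delta$ and $D-W$ agree off the diagonal and have zero row sums, so they are equal. This also proves necessity. Conversely, $D-W$ is always symmetric and annihilates $\mathbf 1$. If it is positive semidefinite, it is a hypernode graph Laplacian by Proposition 2, and the reduced signed graph is $W$. ■

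If $W$ has no negative entry, then $\Delta$ is a graph Laplacian. Otherwise, the argument of Section 3.2 shows that graphs cannot even approximate $\Omega_{\mathbf h}$. For a finite graph $\mathbf g$ whose nodes include $V$, let $\Omega^*_{\mathbf g}(f)$ be the infimum of $\Omega_{\mathbf g}(F)$ over all extensions $F$ of $f$. The next statement is the usual test for the Markov property, written quantitatively.

**Proposition 5** *Suppose that the reduced signed graph of $\mathbf h$ has an entry $W_{i,j}<0$. For every such graph $\mathbf g$, one of the two functions $f_\pm=\mathbf e_i\pm\mathbf e_j$ satisfies*
$$|\Omega_{\mathbf h}(f_\pm)-\Omega^*_{\mathbf g}(f_\pm)|\ \ge\ 2|W_{i,j}|\ .$$

**Proof** If $F$ extends $f_-$, then $|F|$ extends $f_+$. Moreover $\Omega_{\mathbf g}(|F|)\le\Omega_{\mathbf g}(F)$, by (2) and $\big||a|-|b|\big|\le|a-b|$. Hence $\Omega^*_{\mathbf g}(f_+)\le\Omega^*_{\mathbf g}(f_-)$. But $\Omega_{\mathbf h}(f_+)-\Omega_{\mathbf h}(f_-)=4\Delta_{i,j}=4|W_{i,j}|$, so the two errors add up to at least $4|W_{i,j}|$. ■

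## 4. Resistance Distance and Potentials

This section is independent of Section 3. Let $\mathbf h$ be a hypernode graph with Laplacian $\Delta$, and set
$$d(i,j)=\|(\Delta^\dagger)^{1/2}(\mathbf e_i-\mathbf e_j)\|\ ,\quad\text{so that}\quad d^2(i,j)=\Delta^\dagger_{i,i}+\Delta^\dagger_{j,j}-2\Delta^\dagger_{i,j}\ .$$
As a Euclidean distance between vectors, $d$ is a pseudometric. It vanishes exactly when $\mathbf e_i-\mathbf e_j\in\mathrm{Null}(\Delta)$. From now on we assume $\mathrm{Null}(\Delta)=\mathrm{Span}(\mathbf 1)$, which makes $d$ a metric.

Let $\deg(i)=\sum_h w_h(i)$ and $\mathrm{Vol}(\mathbf h)=\sum_i\deg(i)$. Regarding $\deg$ as a vector, the input function with sink $j$ is
$$\mathbf{In}_j=\deg-\mathrm{Vol}(\mathbf h)\,\mathbf e_j\ . \tag{3}$$
It is orthogonal to $\mathbf 1$, so it lies in the range of the symmetric matrix $\Delta$. The solutions of $\Delta f=\mathbf{In}_j$ are thus $\Delta^\dagger\mathbf{In}_j$ plus constants. They all have the same potential differences
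$$\mathrm V_j(k,\ell)=f(k)-f(\ell)=(\mathbf e_k-\mathbf e_\ell)^T\Delta^\dagger\mathbf{In}_j\ .$$

Write $i\in h$ when $w_h(i)>0$. For $i,k\in h$, let $P(h,i,k)$ be $1$ if they lie in opposite ends of $h$, and $-1$ if they lie in the same end. Proposition 9 of RGT then reads as follows.

**Proposition 6** *For all nodes $i,j$, we have $\mathrm{Vol}(\mathbf h)\,d^2(i,j)=\mathrm V_j(i,j)+\mathrm V_i(j,i)$. Moreover $\mathrm V_j(i,i)=0$ and, when $i\neq j$,*
$$\mathrm V_j(i,j)=\sum_{h\ni i}\frac{w_h(i)}{\deg(i)}\left[1+\sum_{k\in h,\,k\ne i}P(h,i,k)\sqrt{\frac{w_h(k)}{w_h(i)}}\ \mathrm V_j(k,j)\right]. \tag{4}$$

Appendix A contains the proof.

## 5. Conclusion

We have derived the expressiveness theorem for hypernode graphs, at full strength, from the fact that equal numbers have equal absolute values. The proof also locates the source of the gain. Two members of a group can compensate for each other, as the values $1$ and $-1$ do, and the absolute value destroys this compensation while preserving every constraint that a graph can impose. The same obstruction applies to any other model whose smooth functions are closed under absolute value.

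## References

Sameer Agarwal, Kristin Branson, and Serge Belongie. Higher order learning with graphs. In *Proceedings of ICML*, pages 17–24, 2006.

Arne Beurling and Jacques Deny. Espaces de Dirichlet. I. Le cas élémentaire. *Acta Mathematica*, 99:203–224, 1958.

Florian Dörfler and Francesco Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1):150–163, 2013.

Matthias Keller, Daniel Lenz, and Marcel Schmidt. Graphs at infinity: Liouville theorems, recurrence and characterization of Dirichlet forms. arXiv:2604.14979, 2026.

Delio Mugnolo. Non-Markovian heat flows on directed hypergraphs. arXiv:2510.17497, 2025.

Raffaella Mulas, Christian Kuehn, Tobias Böhle, and Jürgen Jost. Random walks and Laplacians on hypergraphs: When do they match? arXiv:2106.11663, 2021.

Thomas Ricatte, Rémi Gilleron, and Marc Tommasi. Hypernode graphs for spectral learning on binary relations over sets. In *Proceedings of ECML-PKDD*, pages 662–677, 2014.

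Thomas Ricatte, Rémi Gilleron, and Marc Tommasi. Spectral learning with hypernode graphs: Application to skill rating for multiple players games. Manuscript, n.d. Cited as RGT.

Nate Veldt, Austin R. Benson, and Jon Kleinberg. Hypergraph cuts with general splitting functions. arXiv:2001.02817, 2020.

Ulrike Von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 17(4):395–416, 2007.

Stanislav Živný, David A. Cohen, and Peter G. Jeavons. The expressive power of binary submodular functions. arXiv:0811.1885, 2008.

## Appendix A. Proof of Proposition 6

**Proof** By (3), $\mathbf{In}_j-\mathbf{In}_i=\mathrm{Vol}(\mathbf h)(\mathbf e_i-\mathbf e_j)$. Therefore
$$\mathrm V_j(i,j)+\mathrm V_i(j,i)=(\mathbf e_i-\mathbf e_j)^T\Delta^\dagger(\mathbf{In}_j-\mathbf{In}_i)=\mathrm{Vol}(\mathbf h)\,d^2(i,j)\ .$$

The equality $\mathrm V_j(i,i)=0$ holds by definition. The function $u=\mathrm V_j(\cdot,j)$ differs from $\Delta^\dagger\mathbf{In}_j$ by a constant, so $\Delta u=\mathbf{In}_j$. By (1), row $i\ne j$ of this system is
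$$\deg(i)\,u(i)-\sum_{h\ni i}\ \sum_{k\in h,\,k\ne i}P(h,i,k)\sqrt{w_h(i)w_h(k)}\ u(k)=\sum_{h\ni i}w_h(i)\ .$$
Here $\deg(i)>0$, since otherwise the nonconstant vector $\mathbf e_i$ would lie in $\mathrm{Null}(\Delta)$. Solving for $u(i)$ gives (4). ■
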